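# Strong Convergence of a Nonexpansive One-Step Scheme Forces a Compact Anchor Set and a Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** General iterative algorithms for equilibrium and fixed point problems converge strongly to the solution of a variational inequality. We prove a converse. Consider a one-step scheme in an infinite-dimensional Hilbert space whose steps are nonexpansive and depend continuously and locally on the data. Assume only that it converges strongly to some solution, for every consistent family of nonexpansive mappings and from every starting point and time. Then the possible limits for each problem lie in a boundedly compact set. Moreover, the scheme determines a compact convex set $Z$ and a quasimonotone operator whose variational inequality has exactly one solution, in a limiting sense, on each nonempty closed convex set $\Omega$ disjoint from $Z$. From any given start, the iterates converge to that point for a Baire-typical problem with solution set $\Omega$, and for every such problem if $\Omega$ is a strictly convex body. Under one further condition, which the usual algorithms satisfy, the viscosity method with a single contraction reproduces these points to any accuracy on any finite list of such sets.

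**Key–Words:** General iterative algorithm; Converse theorem; Strong convergence; Common fixed point; Variational inequality; Viscosity approximation.

## 1 Introduction

In this paper $H$ is an infinite-dimensional real Hilbert space. Suppose that $C\subset H$ is closed and convex, that $F_1,\dots,F_M$ are bifunctions on $C\times C$, and that $S_1,S_2,\dots$ are strict pseudo-contractions of $C$. One wishes to find $x\in C$ with

$$F_k(x,y)\ge 0\quad(y\in C,\ k\le M),\qquad S_ix=x\quad(i\ge1).\tag{1}$$

Under the usual assumptions, each equilibrium problem is the fixed point problem of a firmly nonexpansive resolvent [1], and each $S_i$ has the same fixed points as a nonexpansive average of $S_i$ and $I$ [2]. Thus (1) asks for a common fixed point of nonexpansive mappings. Write $\Omega$ for its solution set.

The simplest methods need not converge in norm. Counterexamples were given by Genel and Lindenstrauss [3] for averaged iteration, by Güler [4] for the proximal point method, and by Hundal [5] for alternating projections.

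Halpern [6] obtained strong convergence by pulling the iterates towards an anchor. Moudafi [7] replaced the anchor by a contraction, and Yamada [8] used a strongly monotone operator. Marino and Xu [9] and Tian [10] combined these devices. One form of the outcome is the following.

**Theorem 1** [10] *Let $T:H\to H$ be nonexpansive with fixed point set $\Omega\ne\emptyset$. Let $f$ be a $\rho$-contraction, and let $A$ be $L$-Lipschitzian and $\eta$-strongly monotone. Suppose that $0<\mu<2\eta/L^2$ and $0<\gamma\rho<\mu(\eta-\mu L^2/2)$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$, then the iterates $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\mu\alpha_nA)Tx_n$ converge strongly to the point $x^*\in\Omega$ satisfying*

$$\langle(\mu A-\gamma f)x^*,\,y-x^*\rangle\ge0\qquad(y\in\Omega).\tag{2}$$

Duan and Zhao [11] treated the full problem (1) by

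$$y_n=\beta_nx_n+(1-\beta_n)W_n\Theta_nx_n,\qquad x_{n+1}=\alpha_n\gamma f(x_n)+(I-\mu\alpha_nA)y_n,\tag{3}$$

where $\Theta_n$ is the product of the resolvents and $W_n$ is a $W$-mapping. Their limit again solves (2). Sulaver [12] recently weakened the parameter conditions for schemes of this kind. Suzuki [13] and Aoyama and Kimura [14] derived convergence of the viscosity and hybrid steepest descent methods from that of Halpern's method. In another direction, Yoon, Ryu and Grimmer [15] classified the fixed-step methods with the optimal residual rate.

These results concern formulas of a prescribed shape, and they leave two questions open. Is a variational inequality an unavoidable consequence of strong convergence? Could a more general formula select points that (2) cannot approximate?

We address both questions for all one-step schemes whose steps are nonexpansive and depend continuously and locally on the data. No anchor, step size or selection principle is assumed, and the limit may depend on the starting point. Theorem 9 shows that strong convergence alone produces a compact convex set $Z$, which acts as an anchor, and a variational inequality. For solution sets disjoint from $Z$, this inequality determines the limit for typical problems. Under an additional condition (G4), the selected points are approximated, on finitely many sets at a time, by solutions of (2). In particular, no scheme in our class that leaves all solutions at rest can converge strongly on all problems.

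Several ideas are borrowed. Moving an orbit along arcs that join almost orthogonal vectors comes from [3, 5]. The sets $D(p)$ below are modelled on revealed preference (see [16]), and $\mathcal A$ on the normal operator of quasiconvex analysis [17]. Category arguments for nonexpansive mappings are developed in [18]. The multipliers in Step 7 are analogous to Afriat's [19], and the shift along normals in Step 8 is related to the ball envelope of [20].

## 2 Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $B(p,r)$ for a closed ball. For a nonempty closed convex set $K$, let $P_K$ be the metric projection and put $K_\delta=\{x:d(x,K)\le\delta\}$. A closed set is *boundedly compact* if its closed bounded subsets are compact. A *strictly convex body* is a closed convex set with nonempty interior whose boundary contains no nontrivial segment.

Fix a nonempty index set $\Gamma$. A *problem* is a family $T=(T^{(i)})_{i\in\Gamma}$ of nonexpansive mappings $H\to H$ whose set $F(T)$ of common fixed points is nonempty. This set is closed and convex. A single mapping, such as $I$ or $P_K$, is identified with the constant family. Compositions, convex combinations and agreement on a set are understood member by member. The reader may take $\Gamma$ to be a singleton.

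We give the set of problems the metric

$$\operatorname{dist}(T,T')=\sum_{k\ge1}2^{-k}\min\Big\{1,\ \sup_{i\in\Gamma}\ \sup_{\|x\|\le k}\|T^{(i)}x-T'^{(i)}x\|\Big\}.$$

From now on $\Omega$ is any nonempty closed convex set. The space $\mathcal N_\Omega=\{T:\Omega\subset F(T)\}$ is complete.

**Lemma 2** (Kirszbraun–Valentine [21]) *A Lipschitzian mapping from a subset of $H$ into $H$ extends to all of $H$ with the same Lipschitz constant.*

**Lemma 3** (Baire; see [22, §48]) *A pointwise limit of a sequence of continuous mappings from a complete metric space into a metric space is continuous at every point of a dense $G_\delta$ set.*

**Lemma 4** (Browder; see [23]) *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$.*

*(i) If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

*(ii) For $\lambda>0$, the mapping $J_\lambda^T=(I+\lambda(I-T))^{-1}$ is everywhere defined and nonexpansive. For each $u\in H$, $J^T_\lambda u\to P_{F(T)}u$ as $\lambda\to\infty$.*

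**Lemma 5** *(i) If $T\in\mathcal N_K$ and $0<\theta<1$, then $F((1-\theta)T+\theta P_K)=K$.*

*(ii) The problems with $F(T)=\Omega$ form a residual subset of $\mathcal N_\Omega$.*

*(iii) For each $T\in\mathcal N_\Omega$, the problems that agree with $T$ on $\Omega_\delta$ for some $\delta>0$ are dense in $\mathcal N_\Omega$.*

**Proof:** Each member $R$ of $(1-\theta)T+\theta P_K$ satisfies $\|Rx-P_Kx\|\le(1-\theta)d(x,K)$. Hence $\|x-Rx\|\ge\theta\, d(x,K)$, which gives (i).

For $k\ge1$, consider those $T\in\mathcal N_\Omega$ for which $\sup_i\|x-T^{(i)}x\|$ is bounded away from zero on $\{x:\|x\|\le k,\ d(x,\Omega)\ge1/k\}$. They form an open set, which is dense by the preceding estimate. Intersecting over $k$ gives (ii).

For (iii) we work member by member. Take $T_1\in\mathcal N_\Omega$, $\theta\in(0,1)$ and $\eta>0$. Put $R=(1-\theta)T_1+\theta P_\Omega$ and $\delta=\theta\eta/4$. Define $T'=R$ where $d(\cdot,\Omega)\ge\eta$, and $T'=T$ on $\Omega_\delta$.

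Let $d=d(x,\Omega)\ge\eta$ and $w\in\Omega_\delta$, and put $c'=P_\Omega x$, $c=P_\Omega w$. The identity

$$\|x-w\|^2=\|x-c\|^2+\|w-c'\|^2-\|c-c'\|^2-2\langle x-c',w-c\rangle$$

also holds with $Rx,Tw$ in place of $x,w$. In both versions the inner product has modulus at most $d\delta$. Moreover $\|Rx-c\|^2\le\|x-c\|^2-\theta d^2$ and $\|Tw-c'\|\le\|w-c'\|$. Therefore

$$\|Rx-Tw\|^2\le\|x-w\|^2-\theta d^2+4d\delta\le\|x-w\|^2 .$$

By Lemma 2, $T'$ extends to a nonexpansive mapping on $H$. It fixes $\Omega$ pointwise, so $\|T'x-T_1x\|\le\max\{2\eta,\theta\,d(x,\Omega)\}$ for all $x$. Let $\theta,\eta\to0$. ∎

In view of (ii), we say that a property holds for a *typical problem with solution set $\Omega$* if it holds on a residual subset of $\mathcal N_\Omega$.

**Lemma 6** *Let $L\subset H$ be closed and convex but not boundedly compact. Then there are $o\in L$, $\rho>0$ and $c_1,c_2,\dots\in L$ such that the vectors $\nu_l=c_{l+1}-c_l$ are nonzero and*

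*(a) $\sum_l\|\nu_l\|^2\le\rho^2/100$;*

*(b) $\langle\nu_l,y-c_l\rangle\ge0$ for $y=o$ and for $y=c_j$ with $j\ge l$;*

*(c) every tail of $\{c_l\}$ contains two points at distance at least $\rho$.*

**Proof:** Choose $p_k\in L$ and $\rho>0$ with $p_k\rightharpoonup o\in L$ and $\|p_k-o\|\ge2\rho$. Translate so that $o=0$. The unit vectors $p_k/\|p_k\|$ tend weakly to $0$. We select $e_1,e_2,\dots$ among them inductively, with $|\langle e_k,e_{k+1}\rangle|\le1/2$.

Let $\Sigma_k$ be the arc consisting of the points $\rho(\alpha e_k+\beta e_{k+1})$ of norm $\rho$ with $\alpha,\beta\ge0$. On this arc $1\ge\alpha^2+\beta^2-\alpha\beta\ge(\alpha+\beta)^2/4$, so $\alpha+\beta\le2$ and $\Sigma_k\subset L$. Subdivide $\Sigma_k$ so finely that the squared lengths of its chords add up to at most $2^{-k}\rho^2/100$. Then choose $e_{k+2}$ so that

$$2\rho\,|\langle\nu,e_{k+2}\rangle|\le\|\nu\|^2/2$$

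for every chord $\nu$ in the subdivisions of $\Sigma_1,\dots,\Sigma_k$.

Let $\{c_l\}$ list the subdivision points in order. Then (a) holds, and (c) follows from $\|e_k-e_{k+1}\|\ge1$.

For (b), let $\nu_l$ be a chord of $\Sigma_k$. Since $\langle\nu_l,c_l\rangle=-\|\nu_l\|^2/2$, we need $\langle\nu_l,y\rangle\ge-\|\nu_l\|^2/2$. This is clear for $y=0$ and $y=c_l$. A later subdivision point $y$ of $\Sigma_k$ is nearer to $c_{l+1}$ than to $c_l$, so $\langle\nu_l,y\rangle\ge0$. In particular $\langle\nu_l,e_{k+1}\rangle\ge0$. On later arcs the required bound now follows from $\alpha+\beta\le2$ and the choice of $e_i$ for $i\ge k+2$. ∎

## 3 Main result and its proof

Suppose that a mapping $G_n^T:H\to H$ is given for each problem $T$ and each $n\ge1$. A *$T$-orbit* is a sequence $\{x_n\}_{n\ge m}$ with

$$x_{n+1}=G_n^Tx_n .$$

Its *start* $(m,x_m)$ is arbitrary. We call $\{G_n^T\}$ a *scheme* if the following conditions hold.

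**(G1)** Each $G_n^T$ is nonexpansive.

**(G2)** For fixed $n$ and $x$, the mapping $T\mapsto G_n^Tx$ is continuous.

**(G3)** If a $T$-orbit converges to $p\in F(T)$ and $r>0$, there is $N$ such that $\{x_n\}_{n\ge N}$ is a $T'$-orbit for every problem $T'$ that agrees with $T$ on $B(p,r)$.

Condition (G3) says that late steps use the data only near the limit. The scheme is *convergent* if, for every problem $T$, every $T$-orbit converges strongly to a point of $F(T)$. One part of the theorem needs a further condition.

**(G4)** There are $\Psi_n:H\times H\to H$ and $\sigma_n\in[0,1]$ such that $G_n^{P_K}x=\Psi_n(x,P_Kx)$ for all nonempty closed convex $K$, and

$$\|\Psi_n(x,z)-\Psi_n(x',z')\|\le(1-\sigma_n)\|x-x'\|+\sigma_n\|z-z'\|.\tag{4}$$

All four conditions hold for

$$G_n^Tx=\Phi_n(x,V_n^Tx),\tag{5}$$

where $\Phi_n$ satisfies an inequality of the form (4), and $V_n^T$ is built from $I$ and members of $T$ by a prescribed finite sequence of compositions and convex combinations. Indeed, (G1) and (G2) are immediate. For $p\in F(T)$, all evaluations made in computing $V_n^Tx$ take place in $B(p,\|x-p\|)$, which gives (G3). Finally, $V_n^{P_K}=(1-t_n)I+t_nP_K$ with $t_n\in[0,1]$ independent of $K$, which gives (G4).

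The form (5) includes the Mann and Ishikawa iterations and the iteration of Theorem 1. It also includes (3) with $C=H$ and constant resolvent parameters, each resolvent being written as the average of $I$ and a member of $T$. Any anchor, contraction or monotone operator is part of $\Phi_n$ and does not change with the start.

For a convergent scheme, let $L(T)$ be the closure of the set of limits of all $T$-orbits. Define

$$Z=L(I),\qquad D(p)=\bigcup\{L(T):p\in\operatorname{int}F(T)\}.$$

Thus $D(p)$ collects the points that the scheme can select when all points near $p$ are solutions. Put $\mathcal Ap=\emptyset$ for $p\in Z$, and

$$\mathcal Ap=\{a:\ \|a\|=1,\ \langle a,u-p\rangle\le0\ \text{ for all }u\in D(p)\}\qquad(p\notin Z).$$

We consider the variational inequality

$$p\in\Omega,\qquad a\in\mathcal Ap,\qquad\langle a,y-p\rangle\ge0\quad(y\in\Omega).\tag{6}$$

The operator $\mathcal A$ is not assumed to be continuous or everywhere defined, so we also use a limiting form of (6). A point $p\in\Omega$ is a *limiting solution on $\Omega$* if there are $u_k\to p$ and $a_k\in\mathcal Au_k$ such that $\langle a_k,y-u_k\rangle>0$ for all $y\in\Omega$ and all $k$.

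In the next two lemmas the scheme is convergent.

**Lemma 7** *(i) $L(T)$ is a nonempty closed convex subset of $F(T)$.*

*(ii) If $T$ and $T'$ agree on an open set $U$, then $L(T)\cap U=L(T')\cap U$. In particular, $L(T)\cap\operatorname{int}F(T)=Z\cap\operatorname{int}F(T)$.*

*(iii) If $y_n\to p$ and $\sum\|y_{n+1}-G_n^Iy_n\|<\infty$, then $p\in Z$.*

**Proof:** Let $x_n\to p$ and $x_n'\to p'$ be $T$-orbits. Let $q_m$ be the limit of the $T$-orbit that starts from $(x_m+x'_m)/2$ at time $m$. By (G1), both $\|q_m-p\|$ and $\|q_m-p'\|$ are at most $\|x_m-x_m'\|/2$. The parallelogram law gives $q_m\to(p+p')/2$, and (i) follows.

Part (ii) follows from (G3). For (iii), the $I$-orbit with start $(m,y_m)$ stays within $\sum_{n\ge m}\|y_{n+1}-G_n^Iy_n\|$ of the sequence $\{y_n\}$. Let $m\to\infty$. ∎

**Lemma 8** *(i) $\mathcal A$ is quasimonotone: if $a\in\mathcal Ap$, $b\in\mathcal Aq$ and $\langle a,q-p\rangle>0$, then $\langle b,q-p\rangle\ge0$.*

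*(ii) If $\delta>0$ and $v\in L(P_{\Omega_\delta})\setminus Z$, then $(P_\Omega v-v)/\delta\in\mathcal Av$.*

*(iii) If $\Omega=F(T)$ has nonempty interior, then every $p\in L(T)\setminus Z$ solves (6).*

**Proof:** (i) Choose $v_\delta\in L(P_{[p,q]_\delta})\subset D(p)\cap D(q)$. As $\delta\to0$, these points have a cluster point $v\in[p,q]$. It satisfies $\langle a,v-p\rangle\le0$ and $\langle b,v-q\rangle\le0$. The first inequality forces $v=p$, and the second is then the assertion.

Next we show that

$$p\in L(T)\setminus Z\quad\Longrightarrow\quad D(p)\cap\operatorname{int}F(T)=\emptyset.\tag{7}$$

Suppose that $u\in L(T')\cap\operatorname{int}F(T)$ and $p\in\operatorname{int}F(T')$. By Lemma 7(ii), $u\neq p$. The problem $TT'$ agrees with $T$ near $p$, with $T'$ near $u$, and with $I$ near each point of the open segment $(p,u)$. Lemma 7 gives first $[p,u]\subset L(TT')$ and then $(p,u)\subset Z$. Since $Z$ is closed, $p\in Z$. This contradiction proves (7).

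(ii) Put $K=\Omega_\delta$. By Lemma 7(ii), $v\notin\operatorname{int}K$, so $b=(P_\Omega v-v)/\delta$ is a unit vector. Suppose that $u\in D(v)$ and $\langle b,u-v\rangle>0$. For $r>0$ let

$$K'=\{w:\ \langle P_\Omega x-x,\ w-P_Kx\rangle\ge0\ \text{ for all }x\in B(v,r)\setminus K\}.$$

For $x\notin K$, the vector $P_Kx-x$ is a positive multiple of $P_\Omega x-x$. Hence $K\subset K'$ and $P_{K'}=P_K$ on $B(v,r)$, so $v\in L(P_{K'})$. The inner product defining $K'$ is continuous in $(x,w)$ and positive at $(v,u)$. Thus $u\in\operatorname{int}K'$ for small $r$, contrary to (7).

(iii) We claim that $\operatorname{conv}D(p)$ misses $\operatorname{int}\Omega$. Suppose that $w\in\operatorname{int}\Omega$ is a convex combination of $u_1,\dots,u_k\in D(p)$. By the definition of $D$, there is an open neighbourhood $U$ of $p$, disjoint from $Z$, such that $u_1,\dots,u_k\in D(v)$ for all $v\in U$.

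Choose $\delta>0$ with $K=[p,w]_\delta\subset U\cup\operatorname{int}\Omega$, and take $v\in L(P_K)$. Then $v\in D(p)$, so $v\in U$ by (7). By (ii), $b=(P_{[p,w]}v-v)/\delta\in\mathcal Av$, which gives $\langle b,w-v\rangle\le0$. But the projection inequality gives $\langle b,w-v\rangle\ge\delta$. The claim follows.

By separation, there is a unit vector $a$ with $\langle a,u\rangle\le\langle a,y\rangle$ for all $u\in D(p)$ and $y\in\Omega$. The point $p$ lies in $\Omega$. It also lies in the closure of $D(p)$, because $L(P_{B(p,r)})\subset D(p)$ for all $r>0$. Hence $a\in\mathcal Ap$ and (6) holds. ∎

**Theorem 9** *Let $\{G_n^T\}$ be a convergent scheme on the infinite-dimensional Hilbert space $H$, and let $\Omega\subset H$ be nonempty, closed and convex.*

*(i) For every problem $T$, the convex set $L(T)$ is boundedly compact. The set $Z$ is compact.*

*(ii) If $\Omega\cap Z=\emptyset$, there is exactly one limiting solution $s(\Omega)$ on $\Omega$, and it has the following properties.*

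- *(a) $s(\Omega)\in L(T)$ for every problem $T$ with $F(T)=\Omega$.*
- *(b) For each start, the orbit converges to $s(\Omega)$ for a typical problem with solution set $\Omega$. If $H$ is separable, then $L(T)=\{s(\Omega)\}$ for a typical such problem.*
- *(c) If $\Omega$ is a strictly convex body, then $s(\Omega)$ is the only solution of (6), and $L(T)=\{s(\Omega)\}$ whenever $F(T)=\Omega$.*

*(iii) If $\Omega\cap Z\ne\emptyset$, then $L(T)$ meets $Z$ whenever $F(T)=\Omega$. For each start, the limit lies in $Z$ for a typical problem with solution set $\Omega$.*

*(iv) Assume also (G4). Let $\Omega^1,\dots,\Omega^k$ be nonempty closed convex sets disjoint from $Z$, let $z\in Z$, and let $\varepsilon>0$. Then there is a contraction $f:H\to H$ with $f(z)=z$ such that the solutions $x^i\in\Omega^i$ of*

$$\langle(I-f)x^i,\ y-x^i\rangle\ge0\qquad(y\in\Omega^i)\tag{8}$$

*satisfy $\|x^i-s(\Omega^i)\|<\varepsilon$ for $i=1,\dots,k$.*

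**Proof:** We proceed in eight steps. Once a start is fixed, $x_n(T)$ denotes the $T$-orbit and $\Lambda(T)$ its limit. By (G1) and (G2), each $x_n(T)$ is continuous in $T$.

**Step 1.** *$L(T)$ is boundedly compact.*

Suppose not, and apply Lemma 6 to $L(T)$. We shall perturb $T$ so that one orbit follows the sequence $\{c_l\}$. Put

$$H_l=\{x:\langle\nu_l,x-c_l\rangle\ge-\|\nu_l\|^2\},\qquad U_l=\bigcap_{i\le l}\operatorname{int}H_i .$$

By Lemma 6(b), $U_l$ contains $o$ and $c_l$. Fix a start with $\|\Lambda(T)-c_1\|\le\rho/10$. Starting from $T_0=T$, define

$$T_l=T_{l-1}\big((1-\theta_l)I+\theta_lP_{H_l}\big),\qquad q_l=\Lambda(T_l),$$

where the numbers $\theta_l\in(0,1)$ will be chosen successively.

Each $T_l$ fixes $o$ and agrees with $T$ on $U_l$. It moves every point outside $H_l$ strictly closer to $o$, so $q_l\in F(T_l)\subset H_l$. Also $T_l\to T_{l-1}$ as $\theta_l\to0$. We claim that

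$$\limsup_{\theta_l\to0}\|q_l-c_l\|\le\|q_{l-1}-c_l\|.\tag{9}$$

Take a $T$-orbit $y_n\to c$ with $c\in U_l$. By (G3) there is $N$, independent of $\theta_l$, such that $\{y_n\}_{n\ge N}$ is a $T_l$-orbit. By (G1),

$$\|q_l-c\|\le\|x_n(T_l)-y_n\|$$

for each $n\ge N$ at which both orbits are defined. Let first $\theta_l\to0$ and then $n\to\infty$. This gives (9) with $c$ in place of $c_l$. Since $c_l\in L(T)\cap U_l$, we may take $c$ arbitrarily close to $c_l$, and (9) follows.

For all sufficiently small $\theta_l$ we therefore have $\|q_l-c_l\|^2\le\|q_{l-1}-c_l\|^2+\|\nu_l\|^2$. As $q_l\in H_l$,

$$\|q_l-c_{l+1}\|^2=\|q_l-c_l\|^2-2\langle\nu_l,q_l-c_l\rangle+\|\nu_l\|^2\le\|q_{l-1}-c_l\|^2+4\|\nu_l\|^2 .$$

With such choices, induction and Lemma 6(a) give $\|q_l-c_{l+1}\|^2\le\rho^2/20<(\rho/4)^2$.

Put $\mathcal B_0=\mathcal N_{\{o\}}$. At stage $l$, take $\theta_l$ also so small that $T_l$ lies in the interior of $\mathcal B_{l-1}$. Choose $n_l\ge l$ such that

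$$\|x_{n_l}(T')-c_{l+1}\|<\rho/4\tag{10}$$

holds for $T'=T_l$. Then choose a closed ball $\mathcal B_l\subset\mathcal B_{l-1}$ with centre $T_l$ and positive radius less than $2^{-l}$ on which (10) still holds.

By completeness, some problem $T'$ belongs to all the $\mathcal B_l$. By (10) and Lemma 6(c), its orbit is not a Cauchy sequence. This contradicts the convergence of the scheme.

**Step 2.** *The limit for a typical problem.*

Fix a start. By Lemma 3, the restriction of $\Lambda$ to $\mathcal N_\Omega$ is continuous at all points of a residual set. Let $T_*$ be one of them and put $p=\Lambda(T_*)$. For any set $E\subset H$,

$$\Lambda(T')\in E\ \text{ for a dense set of }T'\in\mathcal N_\Omega\quad\Longrightarrow\quad p\in\overline E.\tag{11}$$

Let $F(T)=\Omega$, and suppose that $T'$ agrees with $T$ on some $\Omega_\delta$. Then $F(T')=\Omega$, because $F(T')$ is convex, and so $L(T')=L(T)$ by Lemma 7(ii). Lemma 5(iii) and (11) show that

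$$p\in L(T)\quad\text{whenever }F(T)=\Omega.\tag{12}$$

In particular $p\in\Omega$.

By Lemma 5(iii) with $T=I$, there are problems $T_k\to T_*$ with $\Omega\subset\operatorname{int}F(T_k)$. Put $u_k=\Lambda(T_k)$, so that $u_k\to p$. There are two cases.

- Suppose that $z\in\Omega\cap Z$. Lemma 7 gives $[z,u_k]\subset L(T_k)$. The points $z+t(u_k-z)$ with $0\le t<1$ are interior to $F(T_k)$, so they lie in $Z$. Hence $u_k\in Z$ and $p\in Z$. Together with (12), this proves (iii).
- Suppose that $\Omega\cap Z=\emptyset$. Then $u_k\notin Z$ for large $k$. Lemma 8(iii) gives $a_k\in\mathcal Au_k$ with $\langle a_k,y-u_k\rangle\ge0$ on $F(T_k)$, and the inequality is strict on $\Omega\subset\operatorname{int}F(T_k)$. Thus $p$ is a limiting solution on $\Omega$.

**Step 3.** *On any nonempty closed convex set there is at most one limiting solution.*

Two limiting solutions are also limiting solutions on the segment joining them, so we may assume that $\Omega$ is compact. Let $p'$ be a limiting solution and let $p$ be as in Step 2. We show that $p'=p$.

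Fix $\varepsilon>0$ and a problem $T$ with $\Omega_\delta\subset F(T)$ for some $\delta>0$. Choose $u$ and $a\in\mathcal Au$ with $\|u-p'\|<\min\{\varepsilon,\delta/2\}$ and $\langle a,y-u\rangle>0$ on $\Omega$.

On the compact set $Q=\operatorname{conv}(\Omega\cup\{u\})$, the function $\langle a,\cdot-u\rangle$ is positive except at $u$. Hence, for small $\eta\in(0,\delta/2)$, every $v\in Q_\eta$ with $\langle a,v-u\rangle\le0$ lies in $B(u,\varepsilon)$.

We have $Q_\eta\subset\Omega_\delta$. By Lemma 5(i), the problem $T'=(1-\theta)T+\theta P_{Q_\eta}$ has solution set $Q_\eta$. Therefore $\Lambda(T')\in Q_\eta\cap D(u)\subset B(p',2\varepsilon)$. As $T$ and $\theta$ vary, these problems $T'$ are dense in $\mathcal N_\Omega$. By (11), $\|p-p'\|\le2\varepsilon$, and $\varepsilon$ was arbitrary.

**Step 4.** *Proof of (ii).*

Steps 2 and 3 give the existence and uniqueness of $s(\Omega)$, part (a), and the first half of (b). If $H$ is separable, intersect the residual sets for all starting times and a countable dense set of starting points. By (G1) the limit is a nonexpansive function of the starting point, and the second half of (b) follows.

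In case (c), Lemma 7 shows that $L(T)$ is a convex subset of the boundary of $\Omega$. It is therefore the single point $s(\Omega)$, which solves (6) by Lemma 8(iii). Suppose that $(p,a)$ and $(q,b)$ both solve (6) and $p\ne q$. The segment $[p,q]$ contains an interior point of $\Omega$, so $\langle a,q-p\rangle>0$ and $\langle b,p-q\rangle>0$. This contradicts Lemma 8(i).

**Step 5.** *If $\Omega\cap Z=\emptyset$, then*

$$\Omega_\delta\cap Z=\emptyset\ \text{ for small }\delta>0,\qquad s(\Omega_\delta)\to s(\Omega)\ \text{ as }\delta\downarrow0.\tag{13}$$

*Moreover, $Z$ is compact.*

Let $T_*$ and $p=s(\Omega)$ be as in Step 2, and let $0<\varepsilon<d(p,Z)$. Choose an open neighbourhood $\mathcal O$ of $T_*$ in $\mathcal N_\Omega$ on which $\|\Lambda-p\|<\varepsilon$.

By Lemma 5(iii), $\mathcal O$ meets $\mathcal N_{\Omega_\delta}$ for all small $\delta$. It then contains a continuity point $T'$ of the restriction of $\Lambda$ to $\mathcal N_{\Omega_\delta}$. Since $\Lambda(T')\notin Z$, Steps 2 and 3 applied to $\Omega_\delta$ give $\Omega_\delta\cap Z=\emptyset$ and $\Lambda(T')=s(\Omega_\delta)$. This proves (13).

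Suppose that $Z$ is unbounded. Fix $z\in Z$ and take $z_k\in Z$ with $\|z_k\|\to\infty$. By Step 1, a subsequence of the points $z+(z_k-z)/\|z_k-z\|\in Z$ converges to $z+v$ with $\|v\|=1$. Then $z+tv\in Z$ for all $t\ge0$.

The subspace $\bigcup_kk(Z-Z)$ is $\sigma$-compact. Since $\dim H=\infty$, it omits some vector $w$. The closed convex set

$$\{z+tv+t'w:\ t>0,\ tt'\ge1\}$$

is disjoint from $Z$ but at distance zero from it, contrary to (13). This completes the proof of (i).

**Step 6.** *Choice of an enlargement of the sets in (iv).*

For small $\delta>0$ put

$$u_i(\delta)=s(\Omega^i_\delta),\qquad a_i(\delta)=\big(P_{\Omega^i}u_i(\delta)-u_i(\delta)\big)/\delta .$$

By (ii)(a) and Lemma 8(ii), $a_i(\delta)\in\mathcal Au_i(\delta)$. The projection inequality gives

$$\langle a_i(\delta),\,y-u_i(\delta)\rangle\ge\delta\qquad(y\in\Omega^i).\tag{14}$$

Call $\delta$ *bad* for the pair $i,j$ if, at this value of $\delta$,

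$$a_i=a_j,\qquad\langle a_i,u_i-u_j\rangle=0,\qquad u_i\ne u_j .$$

Suppose that a bad $\delta$ is the limit of values $\delta_l>\delta$ that are bad for the same pair. The affine functions $\langle a_i(\delta_l),\cdot-u_i(\delta_l)\rangle$ and $\langle a_j(\delta_l),\cdot-u_j(\delta_l)\rangle$ coincide. By (14), they are at least $\delta_l-\delta>0$ at both $u_i(\delta)$ and $u_j(\delta)$.

By (13), applied to $\Omega^i_\delta$ and $\Omega^j_\delta$, we have $u_i(\delta_l)\to u_i(\delta)$ and $u_j(\delta_l)\to u_j(\delta)$. Thus both endpoints of $[u_i(\delta),u_j(\delta)]$ are limiting solutions on that segment, contrary to Step 3.

Each bad value is therefore isolated from the right, so there are only countably many. Fix $\delta$ that is bad for no pair and so small that $\delta+\|u_i(\delta)-s(\Omega^i)\|<\varepsilon$ for all $i$. From now on we write $u_i$, $a_i$ and $K^i=\Omega^i_\delta$.

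**Step 7.** *For every $\eta>0$ there are $\lambda_1,\dots,\lambda_k>0$ with*

$$\langle\lambda_ia_i-\lambda_ja_j,\ u_i-u_j\rangle\ge-\eta(\lambda_i+\lambda_j)\qquad\text{for all }i,j.\tag{15}$$

Let $r>0$ be small. Since $u_i\in L(P_{K^i})$, there are $P_{K^i}$-orbits $\{x_n^i\}_{n\ge m}$ contained in $B(u_i,r)$, with a common $m$. Put

$$g_n^i=P_{K^i}x_n^i-x_n^i,\qquad\lambda_i(N)=\sum_{n=m}^N\sigma_n\|g_n^i\|.$$

By (G4), $\|x^i_{n+1}-G_n^Ix_n^i\|\le\sigma_n\|g_n^i\|$. The limit of $\{x_n^i\}$ lies in $K^i$, hence outside $Z$. Lemma 7(iii) therefore gives $\lambda_i(N)\to\infty$.

The vector $g_n^i$ is a nonnegative multiple of $P_{\Omega^i}x_n^i-x_n^i$, which is within $r$ of $\delta a_i$. Consequently

$$\big\|g_n^i-\|g_n^i\|a_i\big\|\le(2r/\delta)\|g_n^i\|.$$

Inequality (15) is trivial if $u_i=u_j$. Otherwise let $e$ and $e_n$ be the unit vectors in the directions of $u_i-u_j$ and $P_{K^i}x_n^i-P_{K^j}x_n^j$. Then $\|e_n-e\|\le4r/\|u_i-u_j\|$. By (4),

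$$\begin{aligned}
\|x_{n+1}^i-x_{n+1}^j\|-\|x_n^i-x_n^j\|
&\le\sigma_n\big(\|P_{K^i}x_n^i-P_{K^j}x_n^j\|-\|x_n^i-x_n^j\|\big)\\
&\le\sigma_n\langle g_n^i-g_n^j,e_n\rangle\\
&\le\sigma_n\big\langle\|g_n^i\|a_i-\|g_n^j\|a_j,\,e\big\rangle+M_0r\,\sigma_n\big(\|g_n^i\|+\|g_n^j\|\big),
\end{aligned}$$

where $M_0$ is independent of $n$ and $r$. Summing over $m\le n\le N$ yields

$$\langle\lambda_i(N)a_i-\lambda_j(N)a_j,\,e\rangle\ge-\|x_m^i-x_m^j\|-M_0r\big(\lambda_i(N)+\lambda_j(N)\big).$$

Taking first $r$ small and then $N$ large gives (15) for all pairs.

**Step 8.** *Construction of the contraction.*

Put $x^i=u_i+\delta a_i=P_{\Omega^i}u_i$. Then $\|x^i-s(\Omega^i)\|<\varepsilon$, and (14) becomes

$$\langle a_i,y-x^i\rangle\ge0\qquad(y\in\Omega^i).\tag{16}$$

It suffices to find a contraction $f$ that fixes $z$ and for which each $(I-f)x^i$ is a positive multiple of $a_i$. We may discard repetitions among the pairs $(u_i,a_i)$.

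Since $z\in L(I)\subset D(u_i)$, the numbers $h_i=\langle a_i,x^i-z\rangle$ are at least $\delta$. For $\kappa>0$, and multipliers as in (15), set $v_i=\lambda_i(1+\kappa h_i)a_i$. We claim that, if first $\kappa$ and then $\eta$ are chosen small enough,

$$\langle v_i-v_j,\ x^i-x^j\rangle>0\qquad(i\ne j).\tag{17}$$

Suppose that $a_i\ne a_j$. We have $\langle\lambda_ia_i-\lambda_ja_j,a_i-a_j\rangle=(\lambda_i+\lambda_j)(1-\langle a_i,a_j\rangle)$. By (15), the left side of (17) is at least

$$(\lambda_i+\lambda_j)\Big[\delta\big(1-\langle a_i,a_j\rangle\big)-\eta-\kappa\max\{h_i,h_j\}\,\|x^i-x^j\|\Big],$$

which is positive for small $\kappa$ and $\eta$.

Suppose that $a_i=a_j$. As $\delta$ is not bad, the number $\Delta=h_i-h_j=\langle a_i,u_i-u_j\rangle$ is nonzero, say positive. For small $\eta$, (15) gives

$$\frac{\lambda_j}{\lambda_i}\le\frac{\Delta+\eta}{\Delta-\eta}<\frac{1+\kappa h_i}{1+\kappa h_j},$$

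and (17) follows again.

Adjoin $x^0=z$ and $v_0=0$. Then (17) remains true, since every $h_i$ is positive. In particular the points $x^i$ are distinct. For small $t>0$, (17) shows that $x^i\mapsto x^i-tv_i$ has Lipschitz constant less than $1$ on this finite set. Lemma 2 extends it to a contraction $f$ of $H$. By (16), $x^i$ solves (8), and (8) has only one solution because $I-f$ is strongly monotone. ∎

**Corollary 10** *Suppose that a convergent scheme has, for each problem $T$, a limit independent of the start. Write $Z=\{z\}$. Then that limit is $z$ if $z\in F(T)$, and $s(F(T))$ otherwise. If (G4) holds, the limits for any finitely many problems are approximated to any prescribed accuracy by the solutions of (8) for one contraction $f$.*

**Proof:** Every $L(T)$ is a singleton. Apply parts (ii)(a), (iii) and (iv) of Theorem 9. Since $f(z)=z$, the point $z$ solves (8) on every set containing it. ∎

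**Corollary 11** *For a convergent scheme, the set $\{x:\sum_n\|x-G_n^Ix\|<\infty\}$ is relatively compact. In particular, no scheme with $G_n^I=I$ for all $n$ is convergent.*

**Proof:** By Lemma 7(iii), this set is contained in the compact set $Z$. ∎

Corollary 11 extends the phenomenon of [3] to every iteration $x_{n+1}=V_n^Tx_n$ with $V_n^T$ as in (5), whatever its weights and number of stages. This includes Halpern's method restarted from the current point after any prescribed numbers of steps.

**Corollary 12** *Let a convergent scheme satisfy $G_n^Ty=G_n^Iy$ for $y\in F(T)$, as every scheme (5) does. If each $G_n^I$ commutes with all orthogonal transformations of $H$, then for every problem $T$ every $T$-orbit converges to $P_{F(T)}0$.*

**Proof:** The compact set $Z$ is orthogonally invariant, so $Z=\{0\}$. Let $0\ne y\in F(T)$. Symmetry gives $G_n^I0=0$ and $G_n^Iy=(1-\alpha_n)y$ for some real $\alpha_n$. By (G1), $\alpha_n\ge0$, and by Lemma 7(iii), $\sum\alpha_n=\infty$.

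Let $x_n\to p$ be a $T$-orbit. Squaring the inequality $\|x_{n+1}-G_n^Iy\|\le\|x_n-y\|$ gives

$$2\alpha_n\langle y,x_{n+1}-y\rangle\le\|x_n-y\|^2-\|x_{n+1}-y\|^2 .$$

Summation shows that $\langle y,p-y\rangle\le0$, and this also holds for $y=0$. Take $y=p+t(w-p)$ with $w\in F(T)$ and let $t\downarrow0$. We obtain $\langle p,w-p\rangle\ge0$, so $p=P_{F(T)}0$. ∎

**Remark 13** If the limit of a scheme always solves (2), then $\mathcal A$ recovers the direction of $A_0=\mu A-\gamma f$. In that case $Z$ consists of the zero of $A_0$. For $p\notin Z$, Lemma 8(iii), applied to the half-space $\{y:\langle A_0p,y-p\rangle\ge0\}$, gives $A_0p/\|A_0p\|\in\mathcal Ap$. Conversely, let $a\in\mathcal Ap$ and $\langle a,e\rangle>0$. Lemma 8(i) at $p+te$, with $t\downarrow0$, gives $\langle A_0p,e\rangle\ge0$. Hence $\mathcal Ap=\{A_0p/\|A_0p\|\}$.

**Remark 14** For a non-typical problem with $F(T)\cap Z=\emptyset$, Theorem 9 does not in general assert that $L(T)$ is a singleton, and we leave that question open. The contraction in (iv) depends on the list of sets and on $\varepsilon$. Methods that store earlier iterates, or whose steps are not nonexpansive, are outside the theorem.

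## 4 Examples

Here $\Gamma$ is a singleton. The assumption $\dim H=\infty$ cannot be omitted: in finite dimension $G_n^T=(I+T)/2$ is convergent and $Z=H$. The first example shows that (G1) cannot be omitted either.

**Example 15** Let $G_n^Tx=J^T_{n+1}\big(x+n(x-Tx)\big)$. Then (G2) and (G3) hold and every orbit converges strongly to a fixed point, although $G_n^I=I$.

**Proof:** Orbits are characterized by the constancy of $u=x_n+n(x_n-Tx_n)$. Hence $x_n=J_n^Tu\to P_{F(T)}u$ by Lemma 4(ii). The characterization involves $T$ only at the points $x_n$, which gives (G3). With $y=J_\lambda^Tu$, nonexpansiveness of $J_\lambda^{T'}$ gives $\|J^{T'}_\lambda u-y\|\le\lambda\|T'y-Ty\|$, and (G2) follows. ∎

The second example shows that $Z$ need not be a point, or even finite-dimensional. So the limit of a convergent scheme can depend on the start.

**Example 16** Let $H=\ell^2$ and $E=\{\xi:\sum_kk^2\xi_k^2\le1\}$. The scheme

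$$y_n=\tfrac12(x_n+Tx_n),\qquad x_{n+1}=\big(1-\tfrac1n\big)y_n+\tfrac1nP_Ey_n$$

has the form (5), is convergent, and has $Z=E$.

**Proof:** The set $E$ is compact, and every nonzero continuous linear functional has a unique maximizer on it. Put $Q=I-P_E$, and let $p$ minimize $d(\cdot,E)$ on $F(T)$. Orbits are bounded because $E$ is bounded, and

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\|x_n-y_n\|^2-\tfrac2n\langle Qy_n,y_n-p\rangle+\tfrac1{n^2}\|Qy_n\|^2.\tag{18}$$

*Case 1: $p\in E$.* Here $\langle Qy_n,y_n-p\rangle\ge\|Qy_n\|^2$. By (18), the distance from $x_n$ to each point of $E\cap F(T)$ is nonincreasing, $x_n-y_n\to0$, and $\liminf\|Qy_n\|=0$. By compactness, a subsequence converges to a point of $E\cap F(T)$. Hence the whole orbit does.

*Case 2: $v=Qp\ne0$.* Here $\langle v,y-p\rangle\ge0$ on $F(T)$. Consider a subsequence along which $x_n-y_n\to0$ and $\limsup\langle Qy_n,y_n-p\rangle\le0$. By Lemma 4(i) and the inequality

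$$\|Qy_n-v\|^2\le\langle Qy_n-v,\,y_n-p\rangle,$$

we have $Qy_n\to v$. Every cluster point of $P_Ey_n$ then maximizes $\langle v,\cdot\rangle$ on $E$, and so equals $P_Ep$. Thus $x_n\to p$ along the subsequence.

Consequently, for each $\varepsilon>0$ there is $\eta>0$ such that, for large $n$, the condition $\|x_n-p\|\ge\varepsilon$ implies $\|x_n-y_n\|\ge\eta$ or $\langle Qy_n,y_n-p\rangle\ge\eta$. In either event, (18) shows that $\|x_n-p\|^2$ drops by at least $\eta/n$ once $n$ is large. In all other steps it rises by at most $O(1/n)$. Hence $\limsup\|x_n-p\|\le\varepsilon$, and $x_n\to p$.

Finally, for $T=I$ all limits lie in $E$ by Case 1, and every point of $E$ is at rest. Therefore $Z=E$. ∎
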